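# Quantifier-free description of interval-quantifier linear systems with dependent parameters, up to a factor nearly linear in the number of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lakeyev and Sharaya described the solutions of an interval system of linear equations with independent entries and an arbitrary quantifier prefix by conditions on the tails of the prefix. When the entries depend affinely on common interval parameters, the corresponding conditions remain necessary but are not sufficient. We prove that they become sufficient after the existentially quantified intervals are widened about their midpoints by a factor $O(m\log^3 2m)$, where $m$ is the number of equations. This factor does not depend on the data or on the numbers of unknowns, parameters and quantifier alternations. No factor below $2m-1$ works for all systems. The upper bound also holds when the quantifiers range over arbitrary centrally symmetric compact convex sets in $\mathbb R^m$.

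## Introduction

In applied models one uncertain quantity usually enters several equations at once. Some of these quantities are disturbances, while others are controls chosen in reply to the disturbances already observed. Interval analysis describes the first feature by parametric systems and the second by quantifiers. This paper treats the two together and considers the formula
$$
(\mathsf Q_1\xi_1\in\boldsymbol\xi_1)\ldots(\mathsf Q_N\xi_N\in\boldsymbol\xi_N)\quad A(\xi)x=b(\xi). \tag{1}
$$
Here $x\in\mathbb R^n$, each $\mathsf Q_k$ is $\forall$ or $\exists$, each $\boldsymbol\xi_k$ is a compact interval, and
$$
A(\xi)=A_0+\sum_k\xi_kA_k\in\mathbb R^{m\times n},\qquad b(\xi)=b_0+\sum_k\xi_kb_k\in\mathbb R^m .
$$

**Definition 1.** For $\lambda>0$, let $\varXi(\lambda)$ be the set of $x$ for which (1) is true after the radius of every existentially quantified interval is multiplied by $\lambda$, its midpoint being kept. Thus $\varXi(1)$ is the solution set of (1).

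The problem of describing $\varXi(1)$ without quantifiers has mostly been studied when the entries of $A$ and $b$ are independent parameters. The main stages were the following:

- W. Oettli and W. Prager (1964) [1] treated the purely existential prefix;
- S. P. Shary and J. Rohn treated AE-prefixes, in which all universal quantifiers come first (see [2]);
- A. A. Vatolin (1984) [3] treated arbitrary prefixes for $x\ge0$ and interpreted them as games;
- I. A. Sharaya (2014) [4] posed the general problem and solved it for inequalities, and V. Kreinovich (2014) [5] gave a fast membership test;
- A. V. Lakeyev and I. A. Sharaya (2018) [6] solved it for equations.

For dependent parameters, E. D. Popova (2012) [7] described the AE-solution sets. E. Goubault and S. Putot (2023) [8] considered arbitrary prefixes. They obtained an exact formula for one affine equation, and inner and outer estimates for several equations.

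To state the result of [6], put $\mathsf Q_0=\forall$, write $[g]$ for the segment with endpoints $\pm g$, and let
$$
g_0(x)=A(\operatorname{mid}\boldsymbol\xi)x-b(\operatorname{mid}\boldsymbol\xi),\qquad g_k(x)=\operatorname{rad}\boldsymbol\xi_k\,(A_kx-b_k).
$$

**Definition 2.** Let $\varXi^*(\lambda)$ be the set of $x$ such that
$$
\sum_{k\ge l,\ \mathsf Q_k=\forall}[g_k(x)]\ \subseteq\ \lambda\sum_{k\ge l,\ \mathsf Q_k=\exists}[g_k(x)],\qquad l=0,\dots,N. \tag{2}
$$

Each inclusion in (2) is an AE-condition for one tail of the prefix. It can be written as explicit inequalities with absolute values (Proposition 2).

**Theorem 1** (Lakeyev and Sharaya [6, Theorems 3 and 7]). *If the entries of $A$ and $b$ are independent parameters, then $\varXi(1)=\varXi^*(1)$.*

For dependent parameters this equality fails already with two equations. Take the prefix $\forall\exists\forall\exists\exists$, with $g_0=0$ and with $g_1,\dots,g_5$ equal to
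$$
(1,0),\quad(0,1),\quad(0,1),\quad(\tfrac12,\tfrac12),\quad(\tfrac12,-\tfrac12).
$$
Then (2) holds with $\lambda=1$. However, the universal player can make the residual after three moves have $\ell_1$-norm at least $2$. Hence the existential intervals must be at least doubled.

It is easy to see that widening by the number of $\forall\exists$-blocks in $\mathsf Q_0\ldots\mathsf Q_N$ always suffices, since each block can be answered by a separate plan. That bound grows with the length of the game. The purpose of this paper is to show that the loss is governed by the number of equations alone, and to determine it up to a logarithmic factor.

**Theorem 2.** *There are an absolute constant $C$ and numbers $\lambda_m\le Cm\log^3(2m)$ such that every system (1) with $m$ equations satisfies*
$$
\varXi^*(1/\lambda_m)\subseteq\varXi(1)\subseteq\varXi^*(1)\subseteq\varXi(\lambda_m). \tag{3}
$$
*If $\lambda<2m-1$, the inclusion $\varXi^*(1)\subseteq\varXi(\lambda)$ fails for some system of $m$ equations with $A(\xi)\equiv I$.*

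We know of no earlier bound that is independent of the prefix. Two results from other areas are related. For signals measured by their energy, Arveson's distance formula [9] shows that one noncausal test for each starting time decides exactly whether a causal solution exists. Theorem 2 is a counterpart for bounds imposed at every step. A constant close to twice the dimension, approached through widely separated time scales, occurs in the comparison of peak and mean-square gains by Boyd and Doyle [10].

The proof uses several known tools: martingale multipliers for causality constraints [11], Lewis's position [12], the comparison of Bernstein and Kolmogorov widths [13], chaining, and determinant-doubling arguments of the kind used in [14, 15].

## 1. Interval-quantifier systems with dependent parameters and their generalization to convex sets

A *symmetric set* is a nonempty compact convex set $Y=-Y$ in $\mathbb R^m$. A *body* is a symmetric set with nonempty interior. We write $h_Y$ for the support function, $Y^\circ$ for the polar, $\|\cdot\|_Y$ for the gauge, and $B$ for the Euclidean unit ball.

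Given symmetric sets $V_1,U_1,\dots,V_N,U_N$, consider the formula
$$
\Phi(\lambda)\equiv(\forall v_1\in V_1)(\exists u_1\in\lambda U_1)\ldots(\forall v_N\in V_N)(\exists u_N\in\lambda U_N)\ \ \sum_tv_t=\sum_tu_t
$$
and the *tail conditions*
$$
\sum_{s\ge t}V_s\subseteq\sum_{s\ge t}U_s,\qquad t=1,\dots,N. \tag{4}
$$
The winning positions are given by Pontryagin's alternating sums [16]:
$$
W_{N+1}=\{0\},\qquad W_t=\{z\mid z+V_t\subseteq W_{t+1}+\lambda U_t\}.
$$
Each $W_t$ is empty or symmetric, and $\Phi(\lambda)$ holds if and only if $0\in W_1$.

**Proposition 1.** *The formula $\Phi(1)$ implies (4).*

**Proof.** If $W_1\ne\emptyset$, then every $W_t$ is nonempty and therefore contains $0$. For $\lambda=1$, the relation $0\in W_t$ implies the $t$-th inclusion in (4). The proposition is proved.

**Definition 3.** Let $\lambda_m$ be the infimum of the numbers $\lambda$ such that (4) implies $\Phi(\lambda)$ for all $N$ and all symmetric sets in $\mathbb R^m$.

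Lemma 1 below shows that the infimum is attained. The main result is the following.

**Theorem 3.** *For every $m\ge1$,*
$$
2m-1\le\lambda_m\le Cm\log^3(2m),
$$
*where $C$ is an absolute constant. The lower bound holds even if all the sets are required to be segments.*

**Proof of Theorem 2 from Theorem 3.** Fix $x$. Put $(V_k,U_k)=([g_k],\{0\})$ if $\mathsf Q_k=\forall$, and $(V_k,U_k)=(\{0\},[g_k])$ otherwise. Then $x\in\varXi(\lambda)$ means $g_0\in W_1$, which is equivalent to $[g_0]\subseteq W_1$. This is $\Phi(\lambda)$ for the rounds $0,\dots,N$. Its tail conditions are (2) with $\lambda=1$.

Proposition 1 and Definition 3 now give the last two inclusions in (3). The first is the last one applied to the system with existential radii divided by $\lambda_m$. Finally, any family of segments arises from a system $x=b(\xi)$ at $x=0$. The theorem is proved.

**Proposition 2.** *Conditions (2) are equivalent to the inequalities*
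$$
\sum_{k\ge l,\ \mathsf Q_k=\forall}|\det(G,g_k(x))|\le\lambda\sum_{k\ge l,\ \mathsf Q_k=\exists}|\det(G,g_k(x))|,\qquad l=0,\dots,N,
$$
*where $G$ runs over all choices of $m-1$ columns among the coordinate vectors and the existential vectors $g_k(x)$. There are at most $(N+1)\binom{N+m}{m-1}$ of them.*

**Proof.** The hyperplanes orthogonal to these vectors divide $\mathbb R^m$ into pointed cones. On each cone the support function of the right side of (2) is linear, and that of the left side is sublinear. It therefore suffices to compare them on the extreme rays. Each extreme ray is spanned by a functional $\pm\det(G,\cdot)$. The proposition is proved.

**Remark 1.** Suppose that the equations split into groups of at most $m'$, with every parameter confined to one group. Then (1) splits into a conjunction, and $\lambda_m$ may be replaced by $\lambda_{m'}$ in (3). Theorem 1 corresponds to $\lambda_1=1$.

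**Remark 2.** The exact description in ordered vector spaces [6, Theorem 3] assumes that sums of order intervals and the sets $\boldsymbol Ax$ are again intervals. In finite-dimensional spaces with closed, pointed, generating cones, these sets are always compact, convex and centrally symmetric. Theorem 3 thus applies there without either assumption, with $m$ the dimension of the range space.

## 2. Martingale form of the quantifier prefix and the lower bound

All martingales below are defined on finite probability spaces.

**Lemma 1.** *The formula $\Phi(\lambda)$ holds if and only if every $\mathbb R^m$-valued martingale $p_1,\dots,p_N$ satisfies*
$$
\sum_t\mathsf E\,h_{V_t}(p_t)\le\lambda\sum_t\mathsf E\,h_{U_t}(p_t). \tag{5}
$$

**Proof.** Suppose $\Phi(\lambda)$ holds. Let $v_t$ maximize $p_t\cdot v$ on $V_t$, and let $u_t$ be the winning reply. Both are functions of $p_1,\dots,p_t$. Hence
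$$
0=\mathsf E\,p_N\cdot\sum_t(v_t-u_t)=\sum_t\mathsf E\,p_t\cdot(v_t-u_t),
$$
and (5) follows.

Conversely, suppose $\Phi(\lambda)$ fails. Replace each $V_t$ by an increasing sequence of nonempty finite subsets with dense union. The corresponding compact winning sets decrease, and by backward induction their intersection is $W_t$. So the formula already fails for some finite subsets.

Give the product of these subsets the uniform measure. The random vectors $\sum_tu_t(v_1,\dots,v_t)$ with $u_t\in\lambda U_t$ form a compact convex set that does not contain $\sum_tv_t$. Let a random vector $p$ strictly separate them, and put $p_t=\mathsf E(p\mid v_1,\dots,v_t)$. Then
$$
\sum_t\mathsf E\,p_t\cdot v_t>\lambda\sum_t\mathsf E\,h_{U_t}(p_t),
$$
so (5) fails. The lemma is proved.

Call the two sums in (5) the *gain* and the *cost*.

**Proof of the lower bound in Theorem 3.** We construct sequences of universal and existential segments that satisfy (4), together with martingales of positive cost whose ratio of gain to cost is arbitrarily close to $2m-1$. For $m=1$, take a universal segment $[1]$, then an existential segment $[1]$, and $p\equiv1$.

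Suppose such a sequence in $\mathbb R^m$ is given, with gain $g$ and cost $c$. Divide every existential segment into many equal consecutive parts, during which the martingale stays constant. This preserves (4), $g$ and $c$. Let $a_1,\dots,a_r$ be the resulting existential vectors in order. We can make $\mu=\max_j\|a_j\|_\infty$ as small as we wish.

Fix $0<\eta<1$ and $M\ge2$, and form a sequence in $\mathbb R^{m+1}$ as follows:

- replace each universal segment $[b]$ by $[(b,0)]$;
- replace $[a_j]$ by the universal segment $[(0,(1-\eta)M^{-j})]$ followed by the existential segment $[(a_j,M^{-j})]$;
- append the existential segments $[(8\mu e_i/\eta,0)]$, $i=1,\dots,m$.

To check (4), take a functional $(p,y)$ and put $\alpha=\mu\|p\|_1$ and $x_j=|y|M^{-j}$. The net contribution of the $j$-th pair to the difference of support functions is
$$
|p\cdot a_j+yM^{-j}|-(1-\eta)x_j .
$$
This is always at least $|p\cdot a_j|-2x_j$. It is at least $|p\cdot a_j|$ when $\eta x_j\ge2\alpha$. The sum of $2x_j$ over the other indices is at most $8\alpha/\eta$, which is exactly the contribution of the appended segments. Hence the old tail conditions imply the new ones. A tail that starts inside a pair merely omits a universal segment.

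Now give the martingale a last coordinate, initially $y_0=0$. It changes only at the start of the $j$-th pair, by the rule
$$
y_j=y_{j-1}+M^j(p\cdot a_j)\zeta_j .
$$
Here $p$ is the value of the old martingale at $[a_j]$. The $\zeta_j$ are independent of it and of each other, and equal $-1$ with probability $1-\eta$ and $(1-\eta)/\eta$ otherwise. Thus
$$
\mathsf E\zeta_j=0,\qquad\mathsf E|\zeta_j|=2(1-\eta),\qquad\mathsf E|1+\zeta_j|=1 .
$$
As $M\to\infty$ we have $M^{-j}y_{j-1}\to0$. The new gain therefore tends to $g+2(1-\eta)^2c$. The new cost tends to $c+(8\mu/\eta)\mathsf E\|p_*\|_1$, where $p_*$ is the final value of the old martingale.

Choose first $\eta$ small, then $\mu$ small, and then $M$ large. The new ratio is then arbitrarily close to $g/c+2$. Induction and Lemma 1 prove the lower bound.

## 3. Widths of a pair of bodies and a time scale for the prefix

Since $\lambda_m$ is nondecreasing in $m$, we assume from now on that $m$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants.

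We use two classical facts about a body $Y$ (see [17]). By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq Y\subseteq\sqrt m\,\mathcal E$. By Auerbach's lemma, there is a basis $f_1,\dots,f_m\in Y$ whose coordinate functionals are bounded by $1$ on $Y$. In particular, $\max_Y\varphi\le\sum_i\varphi(f_i)$ for every seminorm $\varphi$.

The *zonoid* of a random vector $g$ is $Z(g)=\{\mathsf E\,\zeta g:|\zeta|\le1\}$, where $\zeta$ runs over random variables. Its support function is $z\mapsto\mathsf E|g\cdot z|$. Clearly $Z(g+g')\subseteq Z(g)+Z(g')$, and $Z(Tg)=TZ(g)$ for linear $T$.

**Lemma 2.** *Let $Y,Y',Y''$ be bodies and $\varphi$ a seminorm.*

a) *$\max_{Z(g)}\varphi\le\mathsf E\varphi(g)$. In particular, $Z(g)\subseteq(\mathsf E\|g\|_Y)\,Y$.*

b) *If $Z(g)\subseteq Y$, then $\mathsf E\|g\|_Y\le m$, and hence $\mathsf E\varphi(g)\le m\max_Y\varphi$.*

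c) *If $Y=Y'+Y''$, then $g=g'+g''$, where $\mathsf E\|g'\|_{Y'}$ and $\mathsf E\|g''\|_{Y''}$ are at most $\mathsf E\|g\|_Y$.*

**Proof.** Part a) is Jensen's inequality. For b), expand $g$ in an Auerbach basis of $Y$. Each coordinate has mean absolute value at most $1$. For c), split each value of $g$ separately. The lemma is proved.

For bodies $Z$ and $K$, define the *Bernstein widths*
$$
\sigma_i(Z,K)=\max_{\dim X=i}\ \min_{q\in X\cap\partial Z}h_K(q),\qquad i=1,\dots,m,
$$
where $X$ runs over linear subspaces. They are nonincreasing in $i$, and continuous and monotone in both bodies. We have $\sigma_1=\max_Zh_K$ and $\sigma_mK^\circ\subseteq Z$. If $h_K\le h_{K'}+c$ on $Z$, then $\sigma_i(Z,K)\le\sigma_i(Z,K')+c$.

Use the John ellipsoid of $K^\circ$ as a Euclidean unit ball, so that $h_K\le|\cdot|\le\sqrt m\,h_K$. Let $s_1\ge\dots\ge s_m$ be the semi-axes of the John ellipsoid of $Z$ in this norm. Monotonicity gives
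$$
s_i/\sqrt m\le\sigma_i(Z,K)\le\sqrt m\,s_i. \tag{6}
$$

The next lemma says that, on vectors of a given size, only the widths of intermediate size matter.

**Lemma 3.** *Let $Z'\subseteq Z$ and $K$ be bodies. Let $\rho,R>0$ and $\Sigma\ge\max(2m\rho,\,2\sqrt m\,R)$. There is a linear map $\Pi$ of rank*
$$
\#\{l:\sigma_l(Z,K)>\rho\}-\#\{l:\sigma_l(Z',K)\ge\Sigma\}
$$
*such that*
$$
q-\Pi q\in\frac{2\sqrt m\,R}{\Sigma}Z'+2m\rho K^\circ\qquad\text{for all }q\in Z\cap RK^\circ .
$$

**Proof.** Denote the two counts by $i$ and $j$, and use the Euclidean norm just introduced. Let $F$ be the span of the $i$ longest axes of the John ellipsoid of $Z$, and let $\operatorname{pr}$ be the orthogonal projection onto $F$. By (6), every point of $Z$ is within distance $m\rho$ of $F$.

Choose a $j$-dimensional subspace $X$ with $X\cap\Sigma K^\circ\subseteq Z'$. For $s\in X$ we have $s\in(|s|/\Sigma)Z'$. Therefore $|s-\operatorname{pr}s|\le|s|/2$, and so $|s|\le2|\operatorname{pr}s|$.

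Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{pr}X$ in $F$. Its rank is $i-j$. For $q\in Z\cap RK^\circ$, write $\operatorname{pr}q=\Pi q+\operatorname{pr}s$ with $s\in X$. Then $|s|\le2|q|\le2\sqrt m\,R$, so
$$
s\in(2\sqrt m\,R/\Sigma)Z'\subseteq Z.
$$
Finally, $q-\Pi q-s=(I-\operatorname{pr})(q-s)$ has length at most $2m\rho$, because $q-s\in2Z$. The lemma is proved.

Now fix sets satisfying (4) and a martingale $(p_t,\mathcal F_t)$. We must prove (5) with $\lambda=Cm\log^3m$. We may assume that $Z(p_1)$ is a body. Indeed, we can add to all the $p_t$ the same small independent symmetric random vector and then pass to the limit. For $\varepsilon>0$, put
$$
Z_t=Z(p_t),\qquad K_t=\varepsilon B+\sum_{s\ge t}U_s,\qquad c_t=\mathsf E\,h_{U_t}(p_t),\qquad\Gamma=\sum_tc_t+\varepsilon\max_{q\in Z_N}|q|.
$$
The $Z_t$ increase and the $K_t$ decrease. Rescale the martingale so that $\Gamma=1/3$. It suffices to bound the gain by $Cm\log^3m$ under this normalization, since we can then undo the scaling and let $\varepsilon\to0$.

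Join the pairs
$$
(Z_1,K_1),\ (Z_1,K_2),\ (Z_2,K_2),\ \dots,\ (Z_N,K_N),\ (Z_N,K_{N+1})
$$
by Minkowski-linear interpolation. On a leg where $K$ shrinks from $K_t$ to $K_{t+1}$, each width decreases by at most $c_t$. On the other legs the widths do not decrease. The final widths are at most $\varepsilon\max_{Z_N}|q|$, so the total increase of each width is at most $\Gamma$.

We parametrize this path by a time $w$ starting at $0$. On the leg from $K_t$ to $K_{t+1}$, time advances uniformly by $c_t+1/(6N)$. On a leg where $Z$ grows, time advances by the increment of $\frac1m\sum_i\sigma_i$, plus a continuous strictly increasing term of total size $1/(6N)$. The total duration is at most $1$. After its end the path stays constant.

Write $(Z_w,K_w)$ for the pair at time $w$, and put $k_w=h_{K_w}$ and $\sigma_i(w)=\sigma_i(Z_w,K_w)$. From now on we label each round $t$ by the time at which $(Z_t,K_t)$ is reached. These times form a finite set $\mathcal T\subset[0,1)$. We have
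$$
K_w=\varepsilon B+\sum_{t\in\mathcal T}\chi_t(w)U_t .
$$
The function $\chi_t$ is nonincreasing, equals $1$ for $w\le t$, and is positive only at times when $Z_w\subseteq Z_t$. It vanishes from the next point of $\mathcal T$ onward.

For $w\le w'$, the construction and Lemma 2a give
$$
\sum_tc_t\bigl(\chi_t(w)-\chi_t(w')\bigr)\le w'-w, \tag{7}
$$
$$
k_w(q)\le k_{w'}(q)+(w'-w)\qquad(q\in Z_w), \tag{8}
$$
$$
-(w'-w)\le\sigma_i(w')-\sigma_i(w)\le m(w'-w),\qquad0<\sigma_i(w)\le1. \tag{9}
$$

**Definition 4.** A *list* $\mathcal L$ is a finite family of pairs $(f,\theta)\in\mathbb R^m\times\mathcal T$. Its *price* is $\sum k_\theta(f)$. For a seminorm $\varphi$, put $\mathcal L_t(\varphi)=\sum_{\theta\le t}\varphi(f)$.

**Theorem 4.** *In the setting above, there is a list $\mathcal L$ of price at most $Cm\log^3m$ such that $\mathsf E\varphi(p_t)\le\mathcal L_t(\varphi)$ for every $t\in\mathcal T$ and every seminorm $\varphi$.*

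Theorem 4 implies the upper bound in Theorem 3. Indeed, by (4),
$$
\sum_t\mathsf E\,h_{V_t}(p_t)\le\sum_{(f,\theta)\in\mathcal L}\ \sum_{t\ge\theta}h_{V_t}(f)\le\sum_{(f,\theta)\in\mathcal L}k_\theta(f).
$$
This is the only place where the upper bound uses the tail conditions.

The proof of Theorem 4 treats vectors of different sizes separately. The number of sizes is not bounded in terms of $m$. We will therefore charge each size only for the widths near it.

## 4. Covering the vectors of one scale

Fix the constants
$$
P=m^3,\qquad\delta=m^{-5},\qquad\eta=m^{-15},\qquad L=m^{23}.
$$
A *scale* is one of the numbers $1,P^{-1},P^{-2},\dots$. A *window of length $\ell$* is an interval $[j\ell,(j+1)\ell)$ with $j=0,1,\dots$. For a scale $R$, put
$$
Y_t^R=Z_t\cap RK_t^\circ,\qquad d_R(w)=\#\{i:R/L<\sigma_i(w)\le LR\}.
$$
The sets $Y_t^R$ increase with $t$, and
$$
\sum_Rd_R(w)\le17m. \tag{10}
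$$

**Proposition 3.** *For every scale $R$ there is a list $\mathcal L^R$ of price at most $C\log^3m\int_0^2d_R(w)\,dw$ with the following property. If $t\in\mathcal T$ and $Z(g)\subseteq Y_t^R$, then every seminorm $\varphi$ satisfies*
$$
\mathsf E\varphi(g)\le\mathcal L_t^R(\varphi)+m^{-2}\max_{Z_t}\varphi+m\eta R\max_{K_t^\circ}\varphi. \tag{11}
$$

**Proof.** Write $Y_t=Y_t^R$. Let $J$ be the least integer with $2^{-J}\le\eta$, and put $\tau_l=2^{-l}R$ for $l=0,\dots,J$.

*Step 1. Linear approximations.* Fix $\tau=\tau_l$ and a window $I=[\alpha,\alpha+\tau/16)$. We go through the times of $\mathcal T\cap I$ in increasing order and select triples $(q_i,z_i,t_i)$ with $q_i\in Y_{t_i}$ and $z_i\in K_{t_i}$.

For each selected $z_j$, fix a representation
$$
z_j=u_j+\sum_tu_{jt},\qquad u_j\in\varepsilon B,\quad u_{jt}\in U_t,\quad u_{jt}=0\text{ for }t<t_j,
$$
and put $z_j(w)=u_j+\sum_t\chi_t(w)u_{jt}$. Thus $z_j(w)\in K_w$, and $z_j(w)=z_j$ for $w\le t_j$. The triples selected so far define the square matrix
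$$
H_{ij}=q_i\cdot z_j(t_i)/\tau .
$$

At the current time $t$, let $a(q)$ be the vector with entries $q\cdot z_j(t)/\tau$. Let $y(q)$ minimize $|y|^2+|a(q)-H^{\mathsf T}y|^2$, and put $Sq=\sum_iy_i(q)q_i$. Both $y$ and $S$ are linear in $q$. If nothing has been selected, they are zero. Apply the following rules as long as possible.

1. If some $q\in Y_t$ has $|y(q)|>1$, select $(q,0,t)$.
2. Otherwise, if some $q\in Y_t$ has $q-Sq\notin\tau K_t^\circ+\delta Z_t$, select $(q,z,t)$, where $z\in\partial K_t$ is a separating vector:
$$
(q-Sq)\cdot z>\tau+\delta h_{Z_t}(z). \tag{12}
$$

We claim that every selection at least doubles $\det(I+HH^{\mathsf T})$. First append the row $a(q)^{\mathsf T}$, obtaining a matrix $H_1$. The determinant is multiplied by
$$
\Delta=1+|y|^2+|a(q)-H^{\mathsf T}y|^2=\omega^{\mathsf T}(I+H_1H_1^{\mathsf T})\omega,\qquad\omega=(-y,1),
$$
where $y=y(q)$. Next append the new column $c$. By the Cauchy–Schwarz inequality, the determinant is multiplied by
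$$
1+c^{\mathsf T}(I+H_1H_1^{\mathsf T})^{-1}c\ge1+(c\cdot\omega)^2/\Delta .
$$
Since $c\cdot\omega=(q-Sq)\cdot z/\tau$, the total factor is at least
$$
1+|y|^2+\bigl((q-Sq)\cdot z/\tau\bigr)^2 .
$$
This exceeds $2$ under either rule.

*Step 2. The number of selections.* Consider the first $n$ triples, where $n\le m^2$. Under rule 2 we have $k_t(q-Sq)\le(1+\sqrt n)R\le2mR$. By (12), all these triples therefore satisfy $h_{Z_{t_j}}(z_j)\le2m^6R$.

Take any time $w$ in the next window $I^+=[\alpha+\tau/16,\alpha+\tau/8)$. Then
$$
\tau H_{ij}=q_i\cdot z_j(w)+\sum_{t\ge t_i}(1-\chi_t(w))\,q_i\cdot u_{jt}. \tag{13}
$$
Fix $t$. For $t_i\le t$, write $q_i=\mathsf E\,\zeta_ip_t$ with $|\zeta_i|\le1$, and put $\zeta_i=0$ for $t_i>t$. The matrix with entries $\mathbf 1_{t_i\le t}\,q_i\cdot u_{jt}$ is the expectation of the matrix with entries $\zeta_i\,(p_t\cdot u_{jt})$, which has rank at most one. Its nuclear norm (the sum of its singular values) is therefore at most $nc_t$. By (7), the second term of (13) contributes a matrix of nuclear norm at most $n/8$ to $H$.

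For the first term, apply Lemma 3 with $Z'=Z_\alpha$, $Z=Z_w$, $K=K_w$, $\rho=R/L$ and $\Sigma=LR/2$. By (8) and (9),
$$
\sigma_i(Z_\alpha,K_w)\ge\sigma_i(w)-(m+1)R/8 .
$$
Hence the map $\Pi$ has rank at most $d_R(w)$. Also, (7) gives
$$
h_{Z_\alpha}(z_j(w))\le2m^6R+\tau/8\le3m^6R .
$$
Since $q_i\in Z_w\cap RK_w^\circ$ and $\tau\ge\eta R/2$, we obtain
$$
|(q_i-\Pi q_i)\cdot z_j(w)|\le\frac{4\sqrt m}{L}\,3m^6R+\frac{2mR}{L}\le\frac{\tau}{16\sqrt m}.
$$
The matrix of these numbers has rank at most $m$. Comparing the nuclear and Frobenius norms shows that its contribution to $H$ has nuclear norm at most $n/16$.

Thus $H$ is the sum of a matrix of rank at most $d=d_R(w)$ and a matrix of nuclear norm at most $3n/16$. Consequently, its singular values after the first $d$ have sum at most $3n/16$. Each singular value is at most $nR/\tau\le2m^{17}$, because $|H_{ij}|\le R/\tau$. Using $\log(1+s^2)\le s$ for $s\ge0$, we get
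$$
n\log2\le\log\det(I+HH^{\mathsf T})\le d\log(1+4m^{34})+3n/16 .
$$
So $n\le70\,d\log m<m^2$, and the selection terminates. Averaging over $w\in I^+$, we find that the total number $n_I$ of triples satisfies
$$
n_I\le70m\log m,\qquad\tau n_I\le C\log m\int_{I^+}d_R(w)\,dw. \tag{14}
$$

Let $y_{l,t}$ and $S_{l,t}$ be the maps obtained at level $l$ when the selections at time $t$ are finished. Then
$$
|y_{l,t}(q)|\le1,\qquad q-S_{l,t}q\in\tau_lK_t^\circ+\delta Z_t\qquad(q\in Y_t). \tag{15}
$$
Nothing is selected at level $0$, so $S_{0,t}=0$.

*Step 3. Construction of the list.* Let $I$ be a window at level $l\ge1$, and let $I'\supset I$ be the window at level $l-1$. Put $n=n_I+n_{I'}$. If $n=0$, the maps $S_{l,t}$ and $S_{l-1,t}$ vanish for $t\in I$, and we add nothing to the list. Otherwise, let $G$ be the $m\times n$ matrix whose columns are all the vectors $q_i$ selected in $I$ and $I'$.

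For $t\in\mathcal T\cap I$, put $\tilde y_t(q)=(y_{l,t}(q),-y_{l-1,t}(q))\in\mathbb R^n$, with zeros in the positions of vectors selected after $t$. By (15), for $q\in Y_t$,
$$
|\tilde y_t(q)|^2\le2,\qquad G\tilde y_t(q)=(S_{l,t}-S_{l-1,t})q\in3\tau_lK_t^\circ+2\delta Z_t. \tag{16}
$$

Start with the $n\times n$ matrix $M=\delta^2I$, and go through $\mathcal T\cap I$ again. While some $y=\tilde y_t(q)$ with $q\in Y_t$ satisfies $y^{\mathsf T}M^{-1}y>1$, record $y$ and replace $M$ by $M+yy^{\mathsf T}$. By (16), we can write
$$
Gy=f+s,\qquad k_t(f)\le3\tau_l,\quad s\in2\delta Z_t .
$$
Put $(f,t)$ into $\mathcal L^R$.

Each step at least doubles $\det M$. After $\nu$ steps, comparison of the determinant with the trace gives $2^\nu\le(1+2\nu/(n\delta^2))^n$. Hence $\nu\le Cn\log m$. Summing over the windows by (14), and then over the $J\le C\log m$ levels, gives the stated bound on the price.

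Suppose that time $t$ has been processed, and let $y^1,\dots,y^\nu$ be the vectors recorded so far in $I$. For $q\in Y_t$ and $y=\tilde y_t(q)$, put $\psi_i(q)=(y^i)^{\mathsf T}M^{-1}y$. Then
$$
y=\sum_i\psi_i(q)y^i+\delta^2M^{-1}y,\qquad\sum_i\psi_i(q)^2+\delta^2|M^{-1}y|^2=y^{\mathsf T}M^{-1}y\le1 .
$$
The functionals $\psi_i$ are thus linear and bounded by $1$ on $Y_t$. The remainder $\delta^2M^{-1}y$ has length at most $\delta$, and it involves only columns selected by time $t$. Therefore
$$
(S_{l,t}-S_{l-1,t})q-\sum_i\psi_i(q)f_i\in\delta(2\nu+\sqrt n)Z_t .
$$

Sum over $l$ and use (15) at level $J$. Since $C\delta m\log^3m\le m^{-3}$, the linear map $q\mapsto q-\sum\psi_i(q)f_i$, with the sum now taken over all levels, sends $Y_t$ into $m^{-3}Z_t+\eta RK_t^\circ$.

If $Z(g)\subseteq Y_t$, then $\mathsf E|\psi_i(g)|\le1$. Applying Lemma 2b to the remainder gives (11). The proposition is proved.

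## 5. Decomposition of a martingale into scales and proof of the upper bound

The last term of (11) is affordable only if Proposition 3 is used at few times. The next lemma provides such times.

**Lemma 4.** *In every window $I$ whose length $R$ is a scale, one can choose at most $m^3$ points of $\mathcal T\cap I$, called checkpoints, with the following property. For every $t\in\mathcal T\cap I$ there are a checkpoint $\theta\le t$ and a random vector $\pi$ such that*
$$
Z(\pi)\subseteq2Z_\theta,\qquad Z(p_t-\pi)\subseteq4RK_t^\circ. \tag{17}
$$

**Proof.** Let $I=[\alpha,\beta)$. Let $D$ be the John ellipsoid of $K_\beta^\circ$, and put $\hat Z_w=Z_w+RD$. By (6), for every body $Z$,
$$
m^{-m/2}\le\frac{\operatorname{vol}(Z+RD)}{\operatorname{vol}D\,\prod_i(\sigma_i(Z,K_\beta)+R)}\le(\sqrt2\,m)^m .
$$
By (8) and (9), $\sigma_i(Z_\beta,K_\beta)\le\sigma_i(Z_\alpha,K_\beta)+(m+1)R$. It follows that
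$$
\operatorname{vol}\hat Z_\beta\le m^{3m}\operatorname{vol}\hat Z_\alpha. \tag{18}
$$

Choose a bounded random vector $\gamma$ with $Z(\gamma)=RD$. A linear image of the uniform distribution on a sphere will do. For $t\in\mathcal T\cap I$, define
$$
\Lambda_t=\min_{T\in GL_m}\bigl(\mathsf E|Tp_t|+\mathsf E|T\gamma|-\log|\det T|\bigr).
$$
The minimum is attained, since the expression tends to infinity when $T$ becomes singular or unbounded. By Jensen's inequality, $\Lambda_t$ is nondecreasing.

A minimizer satisfies Lewis's identity
$$
\mathsf E\frac{Tp_t(Tp_t)^{\mathsf T}}{|Tp_t|}+\mathsf E\frac{T\gamma(T\gamma)^{\mathsf T}}{|T\gamma|}=I,
$$
where zero vectors contribute zero. This follows by differentiating along $(I+sX)T$ for an arbitrary matrix $X$. Taking the trace gives $\mathsf E|Tp_t|+\mathsf E|T\gamma|=m$. Testing on unit vectors and using the Cauchy–Schwarz inequality gives
$$
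B\subseteq T\hat Z_t\subseteq\sqrt m\,B. \tag{19}
$$
Hence $\Lambda_t=m-\log|\det T|$. By (18) and (19), $\Lambda_t$ varies by at most $4m\log m$ on $\mathcal T\cap I$.

Make the first point of $\mathcal T\cap I$ a checkpoint. Declare a new checkpoint whenever $\Lambda_t$ exceeds its value at the preceding one by more than $1/(8m)$. There are at most $1+32m^2\log m\le m^3$ checkpoints.

Let $\theta$ be the last checkpoint not exceeding $t$, and let $T$ be a minimizer for $\Lambda_t$. Put
$$
a=\mathsf E(|Tp_t|\mid\mathcal F_\theta),\qquad b=|Tp_\theta|.
$$
Then $a\ge b$, and $\mathsf E(a-b)\le\Lambda_t-\Lambda_\theta\le1/(8m)$. Define
$$
\pi_0=|Tp_t|\,p_\theta/a,\qquad e=p_t-\pi_0,
$$
with $0/0=0$. Conditioning on $\mathcal F_\theta$ shows that $Z(\pi_0)=Z_\theta$ and
$$
\mathsf E\bigl(|Te|^2/|Tp_t|\bigm|\mathcal F_\theta\bigr)=a-b^2/a\le2(a-b).
$$
Since $\mathsf E|Tp_t|\le m$, the Cauchy–Schwarz inequality gives $\mathsf E|Te|\le1/2$. By (19), $\mathsf E\|e\|_{\hat Z_t}\le1/2$.

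Lemma 2a now gives $\hat Z_t\subseteq\hat Z_\theta+\frac12\hat Z_t$, that is, $\hat Z_t\subseteq2\hat Z_\theta$. Therefore $\mathsf E\|e\|_{\hat Z_\theta}\le1$. By Lemma 2a,c, we can write $e=e'+e''$ with $Z(e')\subseteq Z_\theta$ and $Z(e'')\subseteq RD$.

Put $\pi=\pi_0+e'$. Then $Z(\pi)\subseteq2Z_\theta$, and $Z(p_t-\pi)\subseteq RK_\beta^\circ\cap3Z_t$. Inequality (8) gives the second inclusion in (17). The lemma is proved.

Call a scale $R$ *active at $t$* if some width $\sigma_i(t)$ lies in $[R/P^2,RP^2]$. Call a window of length $R$ *active* if it contains a time of $\mathcal T$ at which $R$ is active. A *mark* is a pair $(\theta,R)$, where $\theta$ is a checkpoint of an active window of length $R$.

**Lemma 5.** *The sum of $R$ over all marks $(\theta,R)$ is at most $40m^{10}$.*

**Proof.** For each active window, choose a time $t$ and an index $i$ that make it active. By (9), on the interval $[t,t+R/(2P^2)]\subset[0,2]$ we have
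$$
R/(2P^2)\le\sigma_i(w)\le2RP^2 .
$$
For a given $w$, at most $5m$ pairs $(i,R)$ satisfy these inequalities. For a given $R$, at most two of the chosen intervals contain $w$. The total length of the chosen intervals is therefore at most $20m$.

Hence the lengths of the active windows sum to at most $40mP^2=40m^7$. Each window has at most $m^3$ checkpoints. The lemma is proved.

**Proof of Theorem 4.** Fix $t\in\mathcal T$, and let $R_1>\dots>R_n$ be the scales active at $t$. Then
$$
n\le5m,\qquad R_1\ge\sigma_1(t),\qquad R_n\le\sigma_m(t)/P .
$$
Let $\theta_j$ and $\pi_j$ be given by Lemma 4 for the window of length $R_j$ containing $t$. Each $(\theta_j,R_j)$ is a mark. Since $Z_t\subseteq R_1K_t^\circ$, we may take $\pi_1=0$.

For $j\ge2$, put $g_j=\pi_j-\pi_{j-1}$ and $\vartheta_j=\max(\theta_{j-1},\theta_j)$. Then $0\le t-\vartheta_j<R_j$, and (17) gives
$$
Z(g_j)\subseteq4Z_{\vartheta_j}\cap5R_{j-1}K_t^\circ. \tag{20}
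$$
We claim that $g_j=g_j'+s_j$, where
$$
Z(g_j')\subseteq5Z_{\vartheta_j}\cap5PR_jK_t^\circ,\qquad\mathsf E\|s_j\|_{Z_t}\le20m^{-3/2}. \tag{21}
$$

If $R_{j-1}=PR_j$, take $s_j=0$. Otherwise the scales strictly between $R_j$ and $R_{j-1}$ are inactive, so no width $\sigma_i(t)$ lies in $[R_j/P,PR_{j-1}]$. Apply Lemma 3 with $Z'=Z=Z_t$, $K=K_t$, $\rho=R_j/P$, $\Sigma=PR_{j-1}$ and radius $\frac54R_{j-1}$. In this case $\Pi=0$, and (20) yields
$$
Z(g_j)\subseteq\frac{10\sqrt m}{P}Z_t+\frac{8m}{P}R_jK_t^\circ\subseteq\frac{20\sqrt m}{P}Z_{\vartheta_j}+\frac{9m}{P}R_jK_t^\circ .
$$
The second inclusion uses $Z_t\subseteq2Z_{\theta_j}+4R_jK_t^\circ$, which follows from (17). By Lemma 2b,c, we can write $g_j=s_j+g_j'$ with
$$
\mathsf E\|s_j\|_{Z_{\vartheta_j}}\le20m^{-3/2},\qquad\mathsf E\,k_t(g_j')\le9R_j/m .
$$
Together with (20) and Lemma 2a, this proves (21).

By (8) and (21),
$$
Z(g_j')\subseteq6\,Y^{PR_j}_{\vartheta_j}.
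$$
The numbers $PR_j$, $j\ge2$, are distinct scales. Moreover, $Z(p_t-\pi_n)\subseteq4R_nK_t^\circ\subseteq(4/P)Z_t$. Hence
$$
p_t=s+\sum_{j=2}^ng_j',\qquad\mathsf E\|s\|_{Z_t}\le4m/P+100m^{-1/2}\le1/4 .
$$

Apply Proposition 3 to each $g_j'/6$, at time $\vartheta_j$ and scale $PR_j$. For every seminorm $\varphi$ we obtain
$$
\mathsf E\varphi(p_t)\le\Bigl(\frac14+\frac{30}{m}\Bigr)\max_{Z_t}\varphi+6\sum_R\mathcal L_t^R(\varphi)+6m\eta P\sum_{j=2}^nR_j\max_{K_{\vartheta_j}^\circ}\varphi .
$$
By Lemma 2a, the first term on the right is at most $\frac12\mathsf E\varphi(p_t)$. Each $\vartheta_j$ equals $\theta_j$ or $\theta_{j-1}$, so each mark is used at most twice in the last sum. Consequently,
$$
\mathsf E\varphi(p_t)\le12\sum_R\mathcal L_t^R(\varphi)+24m\eta P\sum_{\substack{\text{marks }(\theta,R)\\\theta\le t}}R\max_{K_\theta^\circ}\varphi. \tag{22}
$$

Let $\mathcal L$ consist of two parts. The first is the union of the lists $\mathcal L^R$, with their vectors multiplied by $12$. The second contains, for every mark $(\theta,R)$, an Auerbach basis of $K_\theta^\circ$ multiplied by $24m\eta PR$ and attached to time $\theta$. This list does not depend on $t$ or $\varphi$. It is finite because $\sigma_m(w)$ is bounded away from zero. By (22), $\mathsf E\varphi(p_t)\le\mathcal L_t(\varphi)$.

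By Proposition 3 and (10), the first part has price at most $Cm\log^3m$. By Lemma 5, the second has price at most
$$
24m^2\eta P\cdot40m^{10}=960 .
$$
Theorem 4 is proved, and with it Theorems 3 and 2.

## Conclusion

We have considered interval-quantifier systems of linear equations with an arbitrary prefix and arbitrary affine dependence on the parameters. Their solution sets lie between two sets described by the Lakeyev–Sharaya tail conditions, and these two sets differ only in the radii of the existential intervals (Theorem 2). For a fixed number of equations, both are given by polynomially many inequalities with absolute values (Proposition 2).

In terms of games, suppose that a player who knows all future disturbances can cancel them, starting from rest at any round. If the sets of moves are compact, convex and symmetric, then a player who sees only past and present disturbances can also cancel them, using controls $O(m\log^3 2m)$ times larger (Theorem 3). The duration of the game plays no role.

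The linear order in $m$ is necessary even for interval parameters in the right-hand side. The logarithmic gap remains: we have not determined whether $\lambda_m=O(m)$, or whether $\lambda_m=2m-1$ for any $m\ge2$.

## References

1. W. Oettli, W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* 6 (1964), 405–409.
2. S. P. Shary. A new technique in systems analysis under interval uncertainty and ambiguity. *Reliable Computing* 8 (2002), 321–418.
3. A. A. Vatolin. On linear programming problems with interval coefficients. *Zh. Vychisl. Mat. Mat. Fiz.* 24 (1984), 1629–1637.
4. I. A. Sharaya. Quantifier-free descriptions of interval-quantifier linear systems. *Trudy Inst. Mat. Mekh. UrO RAN* 20(2) (2014), 311–323. Extended English version: arXiv:1802.09199.
5. V. Kreinovich. Asymptotically tight algorithm for checking whether a given vector is a solution to a given interval-quantifier linear system. Technical report 14-69b, University of Texas at El Paso, 2014.
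6. A. V. Lakeyev, I. A. Sharaya. Quantifier-free description of the solutions set of the generalized interval-quantifier system of linear equations. arXiv:1809.01184, 2018.
7. E. D. Popova. Explicit description of AE solution sets for parametric linear systems. *SIAM J. Matrix Anal. Appl.* 33 (2012), 1172–1189.
8. E. Goubault, S. Putot. Guaranteed approximations of arbitrarily quantified reachability problems. arXiv:2309.07662, 2023.
9. W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20 (1975), 208–233.
10. S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9 (1987), 1–6.
11. R. T. Rockafellar, R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.* 6 (1976), 170–187.
12. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978), 207–212.
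13. A. Pinkus. *$n$-Widths in Approximation Theory.* Springer, 1985.
14. S. A. Goreinov, E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280 (2001), 47–51.
15. M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *Proc. APPROX/RANDOM*, 2016.
16. L. S. Pontryagin. Linear differential games. II. *Dokl. Akad. Nauk SSSR* 175 (1967), 764–766.
17. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
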